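# Sparse Estimation of Correlation Matrices below the Thresholding Level

Claude

*Autonomous unpublished manuscript*

**Abstract**

The sparse estimator of the correlation matrix (SEC) of Cui, Leng and Sun adds two constraints to soft thresholding: positive definiteness and a unit diagonal. Existing theory shows that it keeps the rate $s\log p/n$ of thresholding, where $s$ is the number of nonzero correlations. Here the constraints are shown to improve the rate. For Gaussian data in which noise dominates the sample correlation matrix, SEC is asymptotically a linear shrinkage estimator. Its leading error term vanishes at the penalty level $\sqrt{\pi/(2n)}$, and at $1/n$ for the adaptive version. When the nonzero correlations are numerous and mostly weak, SEC attains the oracle rate $s/n$, for an arbitrary unknown support and with no minimum signal strength. This rate is minimax optimal. All thresholding rules lose a factor $\log p$, and in a block model so does the positive definite covariance estimator, however it is tuned.

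*Keywords:* Correlation matrix; Kernel random matrix; Minimax rate; Phase transition; Positive definiteness; Sparsity.

## 1. Introduction

Let $R_n$ be the sample correlation matrix of $n$ observations on $p$ variables, and let $R^0$ be its population counterpart. Each entry of $R_n$ has an error of order $n^{-1/2}$, so its squared Frobenius error is typically of order $p^2/n$. If $R^0$ has only $s$ nonzero off-diagonal entries, thresholding at the level $\sqrt{\log p/n}$ reduces the error to $s\log p/n$ (Bickel and Levina (2008); Rothman et al. (2009); Cai and Liu (2011)). Rigollet and Tsybakov (2012) proved that the logarithm is necessary when $s\log p/n$ is bounded and $s$ is polynomially smaller than $p^2$.

A thresholded matrix need not be positive definite. Rothman (2012) and Xue et al. (2012) therefore built positive definiteness into an $\ell_1$-penalized problem. Liu et al. (2014) and Cui et al. (2016) also fixed the diagonal at one, which gives the SEC estimator. These analyses all take the penalty above the largest noise entry and recover the guarantees of thresholding. Cui et al. (2016) argued that the unit diagonal saves the cost of $p$ parameters, a saving that is negligible when $s\gg p$.

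This leaves a basic question. *Do the constraints only make the estimate a valid correlation matrix, or can they make it more accurate, in order of magnitude, than every thresholding rule?*

We show that they can. The critical penalty level of SEC is of order $n^{-1/2}$, and we determine its exact constant. For polynomially growing $p$ and a penalty of this order, the risk is at most a constant times
$$\frac sn+\sqrt{\frac{kp^3}{n}},$$
where $k$ is the largest number of strong correlations in a row. Once $s\ge\sqrt{knp^3}$, SEC thus achieves the best rate available to an estimator that is told the support. The unit diagonal is essential, since the gain can be lost if that constraint is replaced by normalizing afterwards.

Our proof splits the noise into an entrywise bounded part and a spectrally small part. Such a splitting appears in the dual of the sparse principal component relaxation of d'Aspremont et al. (2007). In the same problem, Deshpande and Montanari (2016) removed a logarithm by combining thresholding at level $n^{-1/2}$ with a spectral step. Semidefinite programs are also known to recover planted blocks from weak entrywise signals under independent noise (Chen and Xu (2016); Guédon and Vershynin (2016)). In our setting the support has no structure, and the noise has spectral norm at least of order $p/n$, much larger than the $\sqrt{p/n}$ of independent noise. The bounded part has to cancel these large eigenvalues.

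The remainder is an inner-product kernel matrix. The role of Hermite coefficients in the spectrum of such matrices was found by Cheng and Singer (2013), and developed by Fan and Montanari (2019), Lu and Yau (2022), Kogan et al. (2024) and Kaushik et al. (2025). Those results concern independent vectors, which here means $R^0=I$. We need a bound for dependent vectors, with no restriction on the largest eigenvalue of $R^0$.

Section 2 defines the estimators, and Section 3 constructs the splitting. Section 4 states the phase transition and the oracle rate. Section 5 compares SEC with other estimators, and Section 6 concludes. The proofs are in the appendix.

## 2. The Estimators

The observations are independent and Gaussian with correlation matrix $R^0=(r^0_{ij})$, and $R_n=(r_{ij})$. We write $\|\cdot\|_F$, $\|\cdot\|$ and $\|\cdot\|_*$ for the Frobenius, spectral and nuclear norms, $\circ$ for the entrywise product, and $|B|_1=\sum_{i\ne j}|B_{ij}|$. Fix $\varepsilon\in[0,1/2]$. The SEC estimator is
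$$\hat R=\arg\min_R\ \tfrac12\|R-R_n\|_F^2+\rho|W\circ R|_1\quad\text{such that }R\succeq\varepsilon I,\ R_{jj}=1\text{ for all }j,\tag{1}$$
with $W_{ij}=|r_{ij}|^{-a}$. The choice $a=0$ gives ordinary SEC. The choice $a=1$ gives the adaptive SEC of Cui et al. (2016), without their numerical cutoff for tiny $r_{ij}$. We take $a=0$ except in Theorem 1.

The estimator of Xue et al. (2012), applied to standardized data, is
$$\tilde\Sigma=\arg\min_\Sigma\ \tfrac12\|\Sigma-R_n\|_F^2+\rho|\Sigma|_1\quad\text{such that }\Sigma\succeq\varepsilon I.\tag{2}$$
Its normalized version $\tilde R$ has entries $\tilde\Sigma_{ij}/(\tilde\Sigma_{ii}\tilde\Sigma_{jj})^{1/2}$.

Let $A_0=\{(i,j):i\ne j,\ r^0_{ij}\ne0\}$ and $s=|A_0|$, and let $A_0^c$ be the set of remaining off-diagonal positions. Fix $\gamma\ge1$ and $0<\beta<1/2$. Call a pair $i\neq j$ *strong* if $|r^0_{ij}|>n^{-\beta}$, and put
$$k=\max_i\#\{j:|r^0_{ij}|>n^{-\beta}\}.$$
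The diagonal is counted, so $k=1$ means that no pair is strong.

For a set $A$ of positions, $B_A$ is $B$ with its other entries set to zero. For a set $S$ of variables, $B_S=B_{S\times S}$. For a function $h$, the matrix $h[B]$ has off-diagonal entries $h(B_{ij})$ and zero diagonal. The letter $\xi$ denotes a standard normal variable. Constants $c,C>0$ may depend on fixed parameters, but not on $n$, $p$ or $R^0$.

## 3. Splitting the Noise

Put $N=n-1$. By location and scale invariance we may assume that the sample covariance matrix is
$$\Sigma_n=(\hat\sigma_{ij})=N^{-1}\sum_{l=1}^Nx_lx_l^T,$$
with $x_l$ independent, centered and Gaussian with covariance $R^0$. Then $R_n=D^{-1}\Sigma_nD^{-1}$, where $D^2$ is the diagonal of $\Sigma_n$. Let $G$ have zero diagonal and off-diagonal entries $g_{ij}=\sqrt N(\hat\sigma_{ij}-r^0_{ij})$.

We seek a bounded function $\phi$ such that $G-\phi[G]$ has small spectral norm. The penalty absorbs $\phi[G]$. The remainder is harmless because every correlation matrix has nuclear norm $p$, a fact that uses both constraints in (1).

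### 3.1. Kernel matrices of dependent variables

Let $\mathcal H(d,L,V)$ be the set of real functions
$$h(x)=\int\exp(\zeta x-\zeta^2/2)\,\mu(d\zeta),\tag{3}$$
where $\mu$ is a complex measure on $\{|\zeta|\le L\}$, of total variation at most $V$, with $\int\zeta^l\mu(d\zeta)=0$ for $0\le l<d$. The $l$th moment of $\mu$ equals $E\{h(\xi)\mathrm{He}_l(\xi)\}$, so this condition says that the first $d$ Hermite coefficients of $h$ vanish. The function $x$ has the form (3), with $\mu=d\zeta/(2\pi\mathrm i\zeta^2)$ on the unit circle.

**Proposition 1.** *There are absolute constants $c_0,C>0$ with the following property. Let $S$ be a set of $b\ge2$ variables whose pairwise correlations are at most $\theta$ in absolute value, and put $\eta=\max(\theta^{1/2},N^{-1/6})$. If $h\in\mathcal H(d,L,V)$ and the integer $q\ge1$ satisfies $4qL\eta\le c_0$, then*
$$E\|h[G]_S\|\le CVb^{1/(2q)}\Big\{b\,(2qL\eta/c_0)^d+e^{L^2/2}\big(\sqrt b+e^{2qL^2}\sqrt{q+\log b}\big)\Big\}.$$

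### 3.2. A central difference construction

Let $d=2m+1$ be the smallest odd integer greater than $3\gamma/(2\beta)$, so that $d\le5\gamma/(2\beta)$. For $0<|j|\le m$, define the classical central difference weights
$$w_j=\frac{(-1)^{j+1}}{j}\frac{(m!)^2}{(m-j)!(m+j)!},\qquad \bar w=\sum_j|w_j|.$$
Differentiating the Lagrange interpolation formula shows that $\sum_jw_jP(j)=P'(0)$ for every polynomial $P$ of degree less than $d$. For a nonzero real or purely imaginary step $z$, set
$$\phi_z(x)=z^{-1}\sum_jw_j\exp(jzx-j^2z^2/2),\qquad h_z(x)=x-\phi_z(x).$$
Then $h_z\in\mathcal H(d,\max(1,m|z|),1+\bar w/|z|)$.

An imaginary step makes $\phi_z$ bounded, which yields the upper bound for SEC. A large real step makes $E|\phi_z(\xi)|$ small, which yields lower bounds.

**Proposition 2.** *Let $p\le n^\gamma$, let $n$ be large, and put $\omega=2/\sqrt d$.*

*(1) $|\phi_{\mathrm i\omega}(x)|\le2\sqrt d$ for all real $x$.*

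*(2) For fixed $z$ and every set $S$ containing no strong pair, $E\|h_z[G]_S\|\le C\sqrt{|S|}$.*

*(3) Let $k=1$ and $\delta>0$. If $z=c_1\sqrt{\log n}$ with $c_1>0$ small enough, then $E\|h_z[G]\|\le n^\delta\sqrt p$.*

## 4. Statistical Properties

We first describe SEC when the noise in $R_n$ dominates the signal, that is, when
$$n\to\infty\quad\text{and}\quad n\|R^0\|_F^2/p^2\to0.\tag{4}$$
For matrices with bounded eigenvalues, the second condition just says that $p/n\to\infty$. The next theorem needs neither sparsity nor an upper bound on $p$.

**Theorem 1.** *Assume (4). Let $a\in\{0,1\}$ and $\rho=t\,n^{-(1+a)/2}$ for a fixed $t>0$. Put*
$$t_0=\sqrt{\pi/2},\qquad t_1=1,\qquad\alpha=(1-t/t_a)_+,$$
*and suppose that $\varepsilon\le1-\alpha$. Then*
$$\|\hat R-\alpha R_n-(1-\alpha)I\|_F^2=o_p(p^2/n),\qquad\frac{\|\hat R-R^0\|_F}{\|R_n-R^0\|_F}\to\alpha\quad\text{in probability}.$$

To first order, SEC is therefore a linear shrinkage estimator of the form studied by Ledoit and Wolf (2004), and its error ratio reaches zero at a finite $t$. Soft thresholding has no such transition. By Lemma 3 in the appendix, its error ratio at level $t/\sqrt n$ tends to $\{E(|\xi|-t)_+^2\}^{1/2}$, which is positive for every $t$.

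The next theorem bounds the error that remains when the constant is larger.

**Theorem 2.** *Let $p\le n^\gamma$, $R^0\succeq\varepsilon I$ and $\rho\ge7\sqrt{\gamma/(\beta n)}$. Then*
$$E\|\hat R-R^0\|_F^2\le C\Big(s\rho^2+\sqrt{\frac{kp^3}{n}}\Big),\tag{5}$$
*where $C$ depends only on $\beta$ and $\gamma$.*

With the smallest permitted $\rho$, this improves the rate $s\log p/n$ of Cui et al. (2016) whenever $s\log p\gg\sqrt{knp^3}$. This choice of $\rho$ does not involve $s$ or $k$. The improvement concerns matrices with many weak correlations. For very sparse matrices the earlier bound remains the better one.

## 5. Comparison with Other Estimators

### 5.1. The oracle and thresholding estimators

Let $\mathcal U(s,k)$ be the class of correlation matrices $R^0\succeq\varepsilon I$ whose two sparsity indices are at most $s$ and $k$. Call an estimator *pairwise* if its $(i,j)$ entry depends only on the observations of variables $i$ and $j$. This includes all generalized and adaptive thresholding rules with nonrandom tuning constants.

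**Theorem 3.** *Let $p\le n^\gamma$ and let $n$ be large. In a and b, let $4\le s\le p^2/2$.*

*a. Every estimator $\check R$, even one that is given $A_0$, satisfies*
$$\sup_{\mathcal U(s,1)}E\|\check R-R^0\|_F^2\ge cs/n.$$

*b. Every pairwise estimator $\check R$ satisfies*
$$\sup_{\mathcal U(s,1)}E\|\check R-R^0\|_F^2\ge c(s/n)\log(p^2/s).$$

*c. Suppose that $p/n\to\infty$ and $\rho=t/\sqrt n$ for a fixed $t\ge7\sqrt{\gamma/\beta}$. There are matrices $R^0\succeq\varepsilon I$ with $k=1$ and $s=o(\sqrt{np^3})$ for which $E\|\hat R-R^0\|_F^2\ge c\sqrt{p^3/n}$.*

Parts a and c show that both terms of (5) are needed when $k=1$ and $\rho\asymp n^{-1/2}$. Combining Theorems 2 and 3 gives the following.

**Corollary 1.** *Let $p\le n^\gamma$ and $\sqrt{knp^3}\le s\le p^{2-\delta}$ for a fixed $\delta>0$. The minimax risk over $\mathcal U(s,k)$ is of order $s/n$, whether or not the support is known. SEC with $\rho=7\sqrt{\gamma/(\beta n)}$ attains this order, while every pairwise estimator has maximum risk at least $cs\log p/n$.*

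For example, if $p=n^2$ and $k=1$, the corollary covers $p^{7/4}\le s\le p^{2-\delta}$.

### 5.2. The covariance estimator

Cui et al. (2016) found a small but persistent numerical advantage of SEC over the normalized estimator $\tilde R$. The advantage can be unbounded, as a variant of their block example shows.

**Theorem 4.** *Fix $0<\kappa<1$. Let $n^{1+2\kappa}\le p\le n^\gamma$, with $p$ divisible by $J=\lceil n^\kappa\rceil$. Let $R^0$ be block diagonal with $J$ equal blocks, and with correlation $\theta=\{J/(n\log n)\}^{1/2}$ within each block. Put $\beta=(1-\kappa)/2$. Then SEC with $\rho=7\sqrt{\gamma/(\beta n)}$ has risk $O(s/n)$, whereas with probability tending to one,*
$$\inf_{\rho\ge0}\ \min\big\{\|\tilde\Sigma-R^0\|_F^2,\ \|\tilde R-R^0\|_F^2\big\}\ge c\,\frac{s\log p}{n}.$$

The infimum covers every data-driven choice of $\rho$, including cross validation.

## 6. Conclusion

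Positive definiteness and a unit diagonal together remove noise that thresholding cannot remove. They lower the critical penalty to order $n^{-1/2}$ and, over the classes in Corollary 1, eliminate the logarithmic cost of not knowing the support. The results are for Gaussian data. We have not determined whether the factor $\sqrt k$ in (5) is sharp, or whether another efficient estimator attains the oracle rate when $s\ll\sqrt{np^3}$.

## Appendix

We begin with two elementary facts. First, put $u_{ij}=1-(\hat\sigma_{ii}\hat\sigma_{jj})^{1/2}$. Every fixed moment of $g_{ij}$ and of $\sqrt Nu_{ij}$ is bounded, and $r_{ij}=\hat\sigma_{ij}+r_{ij}u_{ij}$. It follows that
$$E(r_{ij}-r^0_{ij})^4\le CN^{-2},\qquad E\{\sqrt N(r_{ij}-r^0_{ij})-g_{ij}\}^2\le C\{(r^0_{ij})^2+N^{-1}\}.\tag{6}$$

Second, the optimality condition for (1) gives, for every feasible $\bar R$,
$$\langle R_n-\hat R,\bar R-\hat R\rangle\le\rho\big(|W\circ\bar R|_1-|W\circ\hat R|_1\big).\tag{7}$$

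We also use the event $\mathcal E=\{1/2\le\hat\sigma_{ii}\le2\text{ for all }i\}$, whose complement has probability at most $2pe^{-N/16}$.

In the first two lemmas, $S,\theta,\eta$ are as in Proposition 1, and $e$ ranges over a family of distinct unordered pairs in $S$.

**Lemma 1.** *For complex $\zeta=(\zeta_e)$, put $\sigma=\sum_e|\zeta_e|$ and*
$$\Psi(\zeta)=\exp\Big(-\sum_e\zeta_e^2/2\Big)\,E\exp\Big(\sum_e\zeta_eg_e\Big).$$
*For absolute constants $c_0$ and $C$, the function $\Psi$ is holomorphic near the set $\{\eta\sigma\le c_0\}$, and on that set $|\Psi-1|\le C(\eta\sigma)^2\le1$.*

**Proof.** Let $y$ be one observation, and let $X=\sum_{e=\{i,j\}}\zeta_e(y_iy_j-r^0_{ij})$. Then $EX=0$ and $E|X|^l\le l!(C\sigma)^l$. The covariance of $y_iy_j$ and $y_{i'}y_{j'}$ is $r^0_{ii'}r^0_{jj'}+r^0_{ij'}r^0_{ji'}$, so $|EX^2-\sum\zeta_e^2|\le2\theta\sigma^2$.

Since $\sigma\le c_0N^{1/6}$, for small $c_0$ the exponential series converges absolutely and gives
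$$E\exp(X/\sqrt N)=1+\frac{EX^2}{2N}+O(\sigma^3N^{-3/2}).$$
Taking the $N$th power yields $\Psi=\exp\{O(\theta\sigma^2+\sigma^3N^{-1/2})\}$. The exponent is $O(\eta^2\sigma^2)$. □

**Lemma 2.** *Let $h\in\mathcal H(d,L,V)$, and let $\ell_e\ge1$ be integers with sum $\ell$, where $2\ell L\eta\le c_0$. With $\tau=2(\ell L\eta/c_0)^d$,*
$$\Big|E\prod_eh(g_e)^{\ell_e}\Big|\le2V^\ell\prod_{e:\,\ell_e=1}\tau\prod_{e:\,\ell_e\ge2}\exp\Big\{L^2\binom{\ell_e}2\Big\}.$$

**Proof.** Apply (3) to each factor, with integration variables $\zeta_{e,1},\dots,\zeta_{e,\ell_e}$, and put $\zeta_e=\sum_i\zeta_{e,i}$. The expectation equals
$$\int\Psi(\zeta)\prod_e\exp\Big(\sum_{i<j}\zeta_{e,i}\zeta_{e,j}\Big)\,d\mu^{\otimes\ell}.$$
The product involves only the pairs with $\ell_e\ge2$, and its modulus is at most $\prod_e\exp\{L^2\binom{\ell_e}2\}$.

Fix the variables belonging to those pairs, and put $\varrho=c_0/(\ell\eta)\ge2L$. By Lemma 1, $|\Psi|\le2$ on the polydisc of radius $\varrho$ in the remaining variables. By Cauchy's estimate, its Taylor coefficient of multidegree $(l_e)$ is at most $2\prod\varrho^{-l_e}$ in modulus. Integration annihilates every monomial in which some $l_e<d$. Each remaining variable therefore contributes at most $V\sum_{l\ge d}(L/\varrho)^l\le V\tau$. □

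**Proof of Proposition 1.** As in Fan and Montanari (2019), we compare trace moments with those of a matrix with independent entries. Take $\ell=2q$ in Lemma 2 and put $K=2e^{2qL^2}$.

Let $\Xi$ be a symmetric $b\times b$ matrix with zero diagonal and independent entries above it, equal to $K$ with probability $1/(1+K^2)$ and to $-1/K$ otherwise. These entries have mean zero, variance one, and $l$th moment at least $K^{l-2}/2$ for $l\ge2$. Let $\Omega$ have zero diagonal and off-diagonal entries $\tau+\sqrt2e^{L^2/2}\Xi_{ij}$. Then $E\Omega_{ij}=\tau$, and for $2\le l\le2q$,
$$E\Omega_{ij}^l\ge e^{L^2}K^{l-2}\ge\exp\Big\{L^2\binom l2\Big\}.$$
Expanding the traces over closed walks and applying Lemma 2 to each walk gives
$$E\operatorname{tr}(h[G]_S)^{2q}\le2V^{2q}E\operatorname{tr}\Omega^{2q}\le2V^{2q}\,b\,E\big(b\tau+\sqrt2e^{L^2/2}\|\Xi\|\big)^{2q}.$$

For a symmetric $b\times b$ matrix with independent centered entries, bounded by $K$ and of variance at most one, Bandeira and van Handel (2016, Corollary 3.12 and Remark 3.13) proved
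$$\Pr(\|\Xi\|\ge C\sqrt b+x)\le b\exp\{-x^2/(CK^2)\}.$$
Hence $(E\|\Xi\|^{2q})^{1/(2q)}\le C(\sqrt b+K\sqrt{q+\log b})$, and the proposition follows. □

**Proof of Proposition 2.** (1) We have
$$\phi_{\mathrm i\omega}(x)=\frac2\omega\sum_{j=1}^mv_j\frac{\sin\{j(\pi-\omega x)\}}j,\qquad v_j=\frac{(m!)^2\,e^{j^2\omega^2/2}}{(m-j)!(m+j)!}.$$
Here $v_0=1$. With $y=(2j+1)/d$, we have $v_{j+1}/v_j=e^{2y}(1-y)/(1+y)\le1$. The partial sums of $\sum_j\sin(jx)/j$ are classically bounded in absolute value by $\int_0^\pi u^{-1}\sin u\,du<2$. Summation by parts now gives the bound $4/\omega=2\sqrt d$.

(2) We may assume $b=|S|\ge2$. We have $\eta\le2n^{-\beta/3}$ and $d\beta/3>\gamma/2$. So whenever $qL=O(\log n)$ and $n$ is large, Proposition 1 applies and $(2qL\eta/c_0)^d\le p^{-1/2}$. Choose $q=\lceil\log b/(8L^2)\rceil$. Then $b^{1/(2q)}\le C$ and $e^{2qL^2}\le Cb^{1/4}$, which proves the claim.

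(3) Choose $q=\lceil\gamma/\delta\rceil$, so that $p^{1/(2q)}\le n^{\delta/2}$. Since $L^2=m^2c_1^2\log n$, the expression in braces in Proposition 1 is at most $Cn^{\delta/4}\sqrt p$ when $c_1$ is small. □

**Lemma 3.** *Assume (4) and put $Y=\sqrt N(R_n-I)$. Then $\|Y-G\|_F=o_p(p)$. For every Lipschitz function $\psi$ and $l\in\{1,2\}$,*
$$p^{-2}\sum_{i\ne j}\psi(Y_{ij})^l\to E\psi(\xi)^l\quad\text{in probability}.$$

**Proof.** By (6), $E\|Y-G\|_F^2\le C(N\|R^0\|_F^2+p^2/N)=o(p^2)$. It thus suffices to prove the limit for $G$.

Choose distinct $i,j,i',j'$ uniformly at random. By (4), their six correlations tend to zero in probability. Lemma 1 with imaginary $\zeta$ shows that $(g_{ij},g_{i'j'})$ converges in law to a pair of independent standard normal variables. Bounded moments give uniform integrability. The first two moments of the average therefore converge to $E\psi(\xi)^l$ and its square. □

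**Proof of Theorem 1.** Note that $1/t_a=E|\xi|^{1-a}$. Fix $0<\delta<1/2$. There is a function $f(x)=\int\sin(ux)\,\nu(du)$, with $\nu$ a finite signed measure of compact support, such that
$$|f(x)|\le|x|^{-a},\qquad c_f:=E\{\xi f(\xi)\}\ge(1-\delta)/t_a.$$
For $a=0$, take a Fejér mean of high order of the square wave $\operatorname{sgn}\sin(x/M)$, with $M$ large. For $a=1$, take $M$ large and
$$f(x)=\int_0^M(1-u/M)^2\sin(ux)\,du=\frac1x\Big\{1-\frac{\sin^2(Mx/2)}{(Mx/2)^2}\Big\}.$$
The function $h(x)=x-f(x)/c_f$ is odd and Lipschitz, and $E\{\xi h(\xi)\}=0$. Hence $h\in\mathcal H(3,L,V)$ for some fixed $L$ and $V$.

We first show that $h[Y]$ is negligible against $\hat R$. Consider a closed walk through four distinct variables whose largest absolute correlation is $\theta$. By Lemma 2, it contributes at most $C\eta^{12}\le C(\theta^2+N^{-2})$ to $E\operatorname{tr}h[G]^4$. If $\eta$ is too large for that lemma, the same bound follows from bounded moments. Walks with a repeated variable contribute $O(p^3)$ in total. Therefore
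$$E\operatorname{tr}h[G]^4\le C\big(p^2\|R^0\|_F^2+p^4N^{-2}+p^3\big)=o(p^4/N).$$
Taking $\bar R=I$ in (7) gives $\|\hat R-I\|_F\le\|R_n-I\|_F$, so $\|\hat R\|_F=O_p(p/\sqrt N)$. Also $\|\hat R\|_*=p$. Hölder's inequality for Schatten norms now gives
$$|\langle h[Y],\hat R\rangle|\le(\operatorname{tr}h[G]^4)^{1/4}\|\hat R\|_*^{1/2}\|\hat R\|_F^{1/2}+C\|Y-G\|_F\|\hat R\|_F=o_p(p^2/\sqrt N).$$

Put $\lambda=(1-2\delta)(1-\alpha)$. Since $1-\alpha\le t/t_a$, we have $\lambda/c_f<t$. For large $n$, the entries of $\lambda f[Y]/(c_f\sqrt N)$ are thus bounded in absolute value by $\rho W_{ij}$, and so
$$\rho|W\circ\hat R|_1\ge\frac{\lambda}{c_f\sqrt N}\langle f[Y],\hat R\rangle=\lambda\langle R_n-I,\hat R\rangle+o_p(p^2/N).$$
Insert this in (7) with the feasible matrix $\bar R=\alpha R_n+(1-\alpha)I$. Using $\langle R_n-I,\hat R\rangle\le\|R_n-I\|_F^2$, we obtain
$$\|\hat R-\bar R\|_F^2\le\alpha\big\{\rho|W\circ(R_n-I)|_1-(1-\alpha)\|R_n-I\|_F^2\big\}+2\delta\|R_n-I\|_F^2+o_p(p^2/N).$$
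By Lemma 3, the right side multiplied by $N/p^2$ converges to $\alpha\{t/t_a-(1-\alpha)\}+2\delta=2\delta$. As $\delta$ is arbitrary, the first assertion follows. The second follows from (4) and $N\|R_n-I\|_F^2/p^2\to1$. □

**Proof of Theorem 2.** We may assume that $n$ is large. The loss is at most $4p^2$, so the complement of $\mathcal E$ contributes at most $Cn^{-1/2}$ to the risk.

Put $H=h_{\mathrm i\omega}[G]$ and write
$$R_n-R^0=U+Q+N^{-1/2}D^{-1}HD^{-1}.\tag{8}$$
Here $U=N^{-1/2}D^{-1}\phi_{\mathrm i\omega}[G]D^{-1}$, and $Q$ has zero diagonal and off-diagonal entries $r^0_{ij}u_{ij}/(1-u_{ij})$. On $\mathcal E$, Proposition 2 gives $|U_{ij}|\le4\sqrt{d/N}\le\rho$. Moreover,
$$E\big(\|Q\|_F^21_{\mathcal E}\big)\le C\|R^0-I\|_F^2/N\le Cs/N,\qquad EH_{ij}^2\le C.$$
Let $\Delta=\hat R-R^0$ and $\Delta'=D^{-1}\Delta D^{-1}$. Since $|\Delta|_1+|R^0|_1-|\hat R|_1\le2|\Delta_{A_0}|_1$, inequality (7) with $\bar R=R^0$ gives, on $\mathcal E$,
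$$\|\Delta\|_F^2\le(2\rho\sqrt s+\|Q\|_F)\|\Delta\|_F+N^{-1/2}\langle H,\Delta'\rangle.\tag{9}$$

To bound the last term, we average over sets containing no strong pair. In the graph of strong pairs, all degrees are less than $k$ and their sum is at most $s$. Independently of the data, mark each vertex independently with probability $\pi_0=1/(2k)$. Let $S$ be the set of marked vertices with no marked neighbor. Put
$$\chi_i=1_{\{i\in S\}}/\Pr(i\in S)\le4k,\qquad M_{ij}=E\chi_i\chi_j.$$
For adjacent vertices $M_{ij}=0$. For distinct nonadjacent vertices with $c_{ij}$ common neighbors, $M_{ij}=(1-\pi_0)^{-c_{ij}}$, so $0\le M_{ij}-1\le c_{ij}/k\le1$. Since $\sum_{i\ne j}c_{ij}\le ks$, we get $\sum_{i\ne j}(M_{ij}-1)^2\le2s$. Hence
$$E\|H-H\circ M\|_F^2\le Cs.$$

On $\mathcal E$, the matrix $\Delta'$ is a difference of two positive semidefinite matrices with diagonal entries at most 2. The matrix $(\chi_i\chi_j\Delta'_{ij})$ therefore has nuclear norm at most $64k^2|S|$. Writing $E_S$ for expectation over the marks,
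$$\langle H,\Delta'\rangle\le2\|H-H\circ M\|_F\|\Delta\|_F+64k^2E_S\big(|S|\,\|H_S\|\big).$$
We have $E|S|^2\le(p/k)^2$. By Proposition 2, the last term thus has expectation at most $Ck^2(p/k)^{3/2}=C\sqrt{kp^3}$.

Substitute this in (9), use that $x^2\le B_1x+B_2$ implies $x^2\le B_1^2+2B_2$, and take expectations. This proves (5). □

The next lemma provides a direction along which an estimator can fit the noise at little cost in penalty.

**Lemma 4.** *Assume (4), $p\le n^\gamma$ and $k=1$. Let $z\ge1$ satisfy $m^2z^2\le\log n$ and $z\sqrt s=O(p)$, and put $T=\phi_z[G]+\sqrt N(R^0-I)$. Then $E\phi_z(g_{ij})^2\le C\exp(m^2z^2)$. With probability tending to one,*
$$T\succeq-(2\sqrt N+\|h_z[G]\|)I,$$
*and, simultaneously for all $|S|\ge p/2$ and $0\le\rho\le z/(40\bar w\sqrt N)$,*
$$\langle R_n,T_S\rangle-\rho|T|_1\ge\frac{p^2}{20\sqrt N}-p\|h_z[G]\|.$$

**Proof.** Fix $0<|j|\le m$. By Lemma 1, the variables $\exp(jzg_e-j^2z^2/2)$ have means $1+o(1)$, and so do products of two of them for distinct pairs, uniformly. Their second moments are at most $2\exp(m^2z^2)\le2n$. This gives the moment bound and shows that their average tends to one in probability. Since $\sqrt N|R^0|_1\le\sqrt{Ns}\|R^0\|_F=o(p^2/z)$, we get $|T|_1\le2\bar wp^2/z$ with probability tending to one.

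Next, $T=\sqrt N(\Sigma_n-D^2)-h_z[G]$, which gives the eigenvalue bound on $\mathcal E$. On that event we also have $r_{ij}\hat\sigma_{ij}\ge r_{ij}^2/2$. The positive semidefinite matrix $(R_n)_S$ has trace $|S|$ and rank at most $N$, so for large $n$,
$$\sum_{i\ne j\in S}r_{ij}^2\ge|S|^2/N-|S|\ge p^2/(5N).$$
Thus $\langle R_n,T_S\rangle\ge p^2/(10\sqrt N)-p\|h_z[G]\|$. Subtracting $\rho|T|_1\le p^2/(20\sqrt N)$ finishes the proof. □

**Proof of Theorem 3.** For parts a and b, put $b=\lfloor\sqrt s\rfloor$, so that $s/8\le b(b-1)\le s$. We may assume that the entries of $\check R$ lie in $[-1,1]$.

a. Draw $v_1,\dots,v_b$ independently and uniformly from the unit sphere of $\mathbb R^{2n}$. Set $r^0_{ij}=\langle v_i,v_j\rangle/2$ for distinct $i,j\le b$, and let all other correlations be zero. The support is almost surely a fixed set, and $R^0\succeq I/2$.

The $n$ observations of variable $i\le b$ can be represented as $(Fv_i+y_i)/\sqrt2$, where $F\in\mathbb R^{n\times2n}$ and $y_i\in\mathbb R^n$ have independent standard normal entries. Let $P$ be the projection onto $\ker F$. Replacing $v_i$ by $v_i-2Pv_i$ preserves the joint law and leaves the data unchanged, but reverses the sign of $\langle Pv_i,v_j\rangle$. The Bayes risk for $r^0_{ij}$ is consequently at least
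$$\tfrac14E\langle Pv_i,v_j\rangle^2=\frac1{16n}.$$
Sum over the $b(b-1)$ entries. The prior mass outside $\mathcal U(s,1)$ is at most $2p^2\exp(-n^{1-2\beta})$, and its contribution is negligible.

b. Choose $b$ variables uniformly at random and give them a common correlation $\theta$, all other correlations being zero. A given pair is correlated with probability $\pi_0=b(b-1)/\{p(p-1)\}\le s/p^2\le1/2$. Take $\theta^2=\log(1/\pi_0)/(2n)$, so that $R^0\in\mathcal U(s,1)$ for large $n$.

Let $E_0$ and $E_\theta$ refer to $n$ standard bivariate normal observations with correlations $0$ and $\theta$. Under $E_0$, the likelihood ratio has second moment $(1-\theta^2)^{-n}\le1/\pi_0$. If $E_\theta\check R_{ij}\le\theta/2$, then $E_\theta(\check R_{ij}-\theta)^2\ge\theta^2/4$. Otherwise the Cauchy–Schwarz inequality gives $E_0\check R_{ij}^2\ge\pi_0\theta^2/4$. In both cases the Bayes risk of this entry is at least $\pi_0\theta^2/8$. The sum over all entries is at least $b(b-1)\log(p^2/s)/(16n)$.

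c. Put $\lambda=\sqrt{p/n}$ and $n_0=\lceil n/\log n\rceil$. Divide the variables into groups with sizes between $\lambda n_0$ and $3\lambda n_0$. Let $B$ be block diagonal, each block being the Gram matrix of independent uniform unit vectors in $\mathbb R^{n_0}$. By Markov's inequality and a union bound, there is a realization with $\|B\|_F^2\le8p\lambda$ and no strong pair. Fix it and set $R^0=\varepsilon I+(1-\varepsilon)B$. Then (4) holds, $\operatorname{rank}B\le p/\lambda$, and $s\le3p\lambda n_0=o(\sqrt{np^3})$.

Suppose that $\Delta=\hat R-R^0$ satisfies $E\|\Delta\|_F^2=o(p\lambda)$ along a subsequence. The matrix $\Delta=(\hat R-\varepsilon I)-(1-\varepsilon)B$ has trace zero and at most $p/\lambda$ negative eigenvalues. Hence $\|\Delta\|_*\le2\sqrt{p/\lambda}\,\|\Delta\|_F=o_p(p)$. Also $\|\hat R\|_F^2=O_p(p\lambda)$. By (8) and Proposition 2, on $\mathcal E$,
$$\begin{aligned}\langle R_n-\hat R,\hat R\rangle-\rho|\hat R|_1&\le(\|Q\|_F+\|\Delta\|_F)\|\hat R\|_F+\frac2{\sqrt N}\big(\|H_{A_0}\|_F\|R^0\|_F+\|H\|\|\Delta\|_*\big)\\&=o_p(p\lambda).\end{aligned}$$

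Now apply Lemma 4 with a fixed $z\ge\max(1,40\bar wt)$, and put $K=2\sqrt N+\|h_z[G]\|=O_p(\sqrt p)$. With probability tending to one, $\bar R=I+T/(2K)$ is feasible. Since $\|T\|_F=O_p(p)$, we have $\langle\hat R,T\rangle=o_p(p^2/\sqrt N)$. Therefore
$$\langle R_n-\hat R,\bar R\rangle-\rho|\bar R|_1\ge\frac{\{1-o_p(1)\}\,p^2}{40K\sqrt N}.$$
The right side is not $o_p(p\lambda)$, which contradicts (7). □

**Proof of Theorem 4.** For large $n$ we have $k=1$, $s\sim p^2/J$ and $s\theta^2\sim p^2/(n\log n)$. In particular (4) holds and $s\ge c\sqrt{np^3}$, so Theorem 2 gives the assertion about SEC.

The optimality conditions for (2) are
$$\tilde\Sigma=R_n+Z-\rho\Gamma,\qquad Z\succeq0,\qquad Z(\tilde\Sigma-\varepsilon I)=0,$$
where $\Gamma$ is a subgradient of $|\cdot|_1$ at $\tilde\Sigma$. Thus $\tilde\Sigma_{ii}=1+Z_{ii}\ge1$. The $i$th diagonal entry of the last equation gives $\sum_{j\ne i}Z_{ij}\tilde\Sigma_{ij}\le0$, and hence
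$$\sum_{j\ne i}\tilde\Sigma_{ij}^2\le\sum_{j\ne i}|\tilde\Sigma_{ij}|\,(|r_{ij}|-\rho)_+.\tag{10}$$
By (10) and Lemma 3, with probability tending to one the off-diagonal part of $\tilde\Sigma$ has Frobenius norm at most $2p/\sqrt N$ for all $\rho$.

Put $\nu=n^{-\kappa/8}$. By Proposition 2 we can choose $z=c_1\sqrt{\log n}$ so that
$$\|h_z[G]\|=o_p(\sqrt p/\nu),\qquad\exp(m^2z^2)=o(\nu^{-2}).$$
Let $\rho_1=z/(40\bar w\sqrt N)$. Suppose that, for some $\rho$, one of $\tilde\Sigma$ and $\tilde R$ has Frobenius error $\mathrm{err}\le\sqrt s\rho_1/4$. For large $n$ this implies $\mathrm{err}\le\nu^2p/\sqrt N$. We derive a contradiction on events that do not depend on $\rho$ and have probability tending to one. This suffices because $\rho_1^2\ge c\log p/n$.

*Case 1: $\rho\le\rho_1$.* We claim that some set $S$ satisfies
$$|S|\ge p/2,\qquad\sum_{i\in S}Z_{ii}\le\frac{\nu p^{3/2}}{\sqrt N},\qquad\|(\tilde\Sigma_S)_{A_0^c}\|_F\le\frac{\nu p}{\sqrt N}.\tag{11}$$
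If the accurate estimator is $\tilde\Sigma$, take all the variables. If it is $\tilde R$, take $S=\{i:\tilde\Sigma_{ii}\le1/\nu\}$. The last two bounds then follow from $\sqrt{p/N}\ge\nu^{-2}$ and the bound on $\mathrm{err}$. If $|S|<p/2$, at least $s/2$ positions of $A_0$ lie in rows outside $S$, where $|\tilde R_{ij}|\le\sqrt\nu|\tilde\Sigma_{ij}|$. This would give $\theta\sqrt{s/2}\le\mathrm{err}+2\sqrt\nu\,p/\sqrt N$, which is false for large $n$. The claim follows.

By Lemma 4 and (11),
$$\langle Z,T_S\rangle\ge-(2\sqrt N+\|h_z[G]\|)\sum_{i\in S}Z_{ii}\ge-o_p(p^2/\sqrt N).$$
On the other hand,
$$\langle\tilde\Sigma,T_S\rangle\le\frac p{\sqrt N}\big(\nu\|\phi_z[G]\|_F+2\|\phi_z[G]_{A_0}\|_F+2\theta\sqrt{Ns}\big)=o_p(p^2/\sqrt N).$$
Using Lemma 4 again,
$$\langle Z,T_S\rangle\le\langle\tilde\Sigma,T_S\rangle-\langle R_n,T_S\rangle+\rho|T|_1\le-\{1-o_p(1)\}\frac{p^2}{20\sqrt N},$$
a contradiction.

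*Case 2: $\rho>\rho_1$.* Let $X$ and $B$ have zero diagonals, with $X_{ij}=|\tilde\Sigma_{ij}|$ and $B_{ij}=(|r_{ij}|-\rho_1)_+$ for $i\ne j$. We first bound $B$. With probability tending to one, $\max|r_{ij}-r^0_{ij}|\le C\sqrt{\log n/n}=o(\theta)$ (Cui et al. (2016), Lemma 2).

Condition on the observations of variable $i$. The other $J-1$ blocks are independent. For $j$ in one of them, $r_{ij}$ is distributed as a coordinate of a uniform unit vector in $\mathbb R^N$, so $\Pr(|r_{ij}|>\rho_1)\le2\exp(-N\rho_1^2/2)\le2n^{-c}$. Apply Hoeffding's inequality to the blocks and take a union bound over $i$. With probability tending to one, every row of $B_{A_0^c}$ has at most $p/\log^3n$ nonzero entries, and hence squared norm $O\{p/(n\log^2n)\}=o(s\theta^2/p)$. Together with (6), this shows that
$$\|B_{A_0^c}\|_F=o_p(\theta\sqrt s),\qquad\|B_{A_0}\|_F\le\sqrt s(\theta-\rho_1/2),$$
and that every row of $B$ has norm at most $\frac32\theta\sqrt{s/p}$. By (10), the same row bound holds for $X$.

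We next check that
$$\|X_{A_0}\|_F\ge\theta\sqrt s-\mathrm{err},\qquad\|X_{A_0^c}\|_F\le10\,\mathrm{err}.$$
The first bound holds because $X_{ij}\ge|\tilde R_{ij}|$ for $i\neq j$. The second is immediate if the accurate estimator is $\tilde\Sigma$, so suppose that it is $\tilde R$. If $\tilde\Sigma_{ii}>4$, the off-diagonal part of row $i$ of $\tilde R$ has norm at most $\frac34\theta\sqrt{s/p}$. The error in that row is then at least $\frac14\theta\sqrt{s/p}$, which is at least one sixth of the norm of row $i$ of $X$. If both $\tilde\Sigma_{ii}$ and $\tilde\Sigma_{jj}$ are at most 4, then $X_{ij}\le4|\tilde R_{ij}|$. Hence $\|X_{A_0^c}\|_F^2\le(72+16)\,\mathrm{err}^2$, as required.

Finally, summing (10) over $i$ gives $\|X\|_F^2\le\langle X,B\rangle$. Therefore
$$\tfrac18s\theta\rho_1\le\|X_{A_0}\|_F\big(\|X_{A_0}\|_F-\|B_{A_0}\|_F\big)\le\|X_{A_0^c}\|_F\|B_{A_0^c}\|_F=o_p(s\theta\rho_1),$$
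again a contradiction. □
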